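# Attainable Equilibria of Temporally Asymmetric Hebbian Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which synaptic distributions a neuron with arbitrary causal dynamics can maintain under temporally asymmetric Hebbian (TAH) plasticity with an exponential window. The neuron has $N$ independent Poisson inputs. Only the statistics of its output are prescribed, and these are stationary and ergodic with finite moments. The learning rate $\lambda$ tends to zero while $N\lambda^2$ (nearly balanced additive rule) or $N\lambda$ (multiplicative rule) has a positive or infinite limit. We prove that the attainable distributions form exactly a ball in relative Fisher information, centered on the distribution produced by a cell that ignores its inputs. For the additive rule with excess depression this gives, up to a diffusive tail, a ceiling on the number of strong synapses that no such neuron can exceed.

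---

A cortical synapse is strengthened or weakened according to the order in which the two cells fire [1]. Under an additive version of this rule, simulations show that the inputs to a neuron split into a strong group and a weak group, and that the strong group shrinks as the input rate grows [2]. Rubin, Lee and Sompolinsky explained this with a Fokker-Planck theory, and showed that a multiplicative rule gives instead a single peak that is insensitive to the rates [3]. Their network analysis uses no specific model of the output cell. It postulates that the correlation between one input and the output is small, proportional to the efficacy, and decreasing in the output rate. Other treatments, including rigorous scaling limits and recent response theories, compute this correlation for particular neurons [4–6], or relate the efficacies to the cell's probabilities of potentiation and depression [7]. A more basic question appears not to have been asked: if nothing is assumed about how the cell processes its inputs, which equilibria are possible?

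In this Letter, we answer this question exactly for large asynchronous networks with weak plasticity. The output cell acts as a Maxwell demon which must sort all of its synapses with a single spike train. We find one inequality that is necessary and sufficient for a distribution to be maintained by some cell with given output statistics.

Related ideas have appeared outside neuroscience. Many Brownian particles are controlled by one switch in the feedback ratchet of [8]. The mathematically closest work is that of Fiedler, Jackson, Lacker and Niles-Weed [9], where choosing one sign per step for many coordinates leads to a diffusion whose drift is constrained in mean square. That Fisher information is the quadratic cost of holding a diffusion at a new density goes back to Donsker and Varadhan [10]. In our problem the control is a point process of prescribed law, which supplies both the steering and the noise.

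We measure time in units of the width $\tau$ of the plasticity window. The inputs $A_1,\dots,A_N$ are independent Poisson trains of rate $\rho=r_{in}\tau$, and $S$ is the output train. Their traces are $x_i(t)=\sum_{s\in A_i,\,s<t}e^{s-t}$ and $y(t)=\sum_{s\in S,\,s<t}e^{s-t}$. The efficacies have arbitrary deterministic values up to time zero. Afterwards they change by

$$
w_i\to w_i+\lambda f_+(w_i)\,x_i,\qquad w_i\to w_i-\lambda f_-(w_i)\,y \tag{1}
$$

at spikes of $S$ and of $A_i$, respectively, and are clipped to $[0,1]$.

We treat both rules of [3]. The additive rule has $f_+=1$ and $f_-=\alpha$. We take it near balance, $\alpha=1+a\lambda$ with $a$ fixed, and set

$$
\epsilon=\lambda,\qquad u=w,\qquad p=0,\quad q=a,\qquad V(u)=au. \tag{2}
$$

The multiplicative rule has $f_+=1-w$ and $f_-=\alpha w$, with $\alpha>0$ fixed. We magnify its peak at $w_0=1/(1+\alpha)$ by setting

$$
\epsilon=\sqrt\lambda,\qquad u=\frac{w-w_0}{\alpha w_0\,\epsilon},\qquad p=u,\quad q=\alpha u,\qquad V(u)=\tfrac12(1+\alpha)u^2. \tag{3}
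$$

In both cases the steps of $u_i$ are $\epsilon(1-\epsilon p)x_i$ and $-\epsilon(1+\epsilon q)y$, and $V'=p+q$. The limit considered is

$$
N\to\infty,\qquad \epsilon\to0,\qquad N\epsilon^2\to n\in(0,\infty], \tag{4}
$$

at fixed $\rho$. The network is sampled at an independent time $t_0$, uniform on $[0,T]$, where $T\ge\epsilon^{-3}$. Since $T$ may grow arbitrarily fast, this covers true equilibria as well as long-lived states. Let $\mu_N$ be the empirical distribution of the $u_i(t_0)$.

The output cell may have internal noise and unlimited memory, and may know every efficacy. We require only the following.

(i) It is causal. Input spikes after any time are independent of the history of the whole system up to that time, and no two spikes coincide.

(ii) Every moment of its spike count in a unit interval is bounded, uniformly in time and in $N$.

(iii) Seen from $t_0$, its output converges in law to a stationary ergodic simple point process $Q$ of rate $\nu=r_{out}\tau>0$.

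Two numbers derived from $Q$ will matter. The first measures the irregularity of the output,

$$
F=\nu^{-1}E\,k(0)^2,\qquad k(s)=\sum_{t\in S}\operatorname{sgn}(t-s)\,e^{-|t-s|}. \tag{5}
$$

It is positive because $k$ jumps at every spike, and it equals $1$ for Poisson firing.

The second measures how selective the output can be. Let $Z$ be the stationary Ornstein-Uhlenbeck process of unit variance, $dZ=-Z\,dt+\sqrt2\,dB$. Call $(Z,S)$ a causal pair if it is jointly stationary, $S$ has law $Q$, and the increments of $B$ after any time are independent of the past of $(Z,S)$. We define the largest spike-triggered average

$$
m=\sup_{\text{causal pairs}}\ \nu^{-1}E\int_0^1Z\,dS. \tag{6}
$$

It is finite, and is estimated below.

Finally, define the free distribution and the Fisher information relative to it:

$$
P_0(u)\propto e^{-2V(u)/F},\qquad J(P)=\int\Big(\frac{d}{du}\log\frac{P}{P_0}\Big)^2dP. \tag{7}
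$$

The domain is $[0,1]$ for the additive rule and the real line for the multiplicative rule. We set $J=\infty$ unless $P$ has a locally absolutely continuous density. Our result has two parts.

**(A)** *For any cells obeying (i)–(iii), the distributions $E\mu_N$ are tight in the limit (4), and every limit point $P$ satisfies*

$$
J(P)\le\frac{2m^2}{\rho\,n\,F^2}. \tag{8}
$$

**(B)** *Conversely, let $P$ satisfy Eq. (8). For any choice of initial efficacies and of $T$, there are cells obeying (i)–(iii), whose output has exactly the law $Q$, for which $\mu_N\to P$ weakly in probability.*

To prove these statements we move the origin of time to $t_0$ and study a block $[0,L]$. We write $\mathcal F$ for the history up to its start and $\Delta$ for a change across it. Efficacies without a time argument are taken at its start. Angle brackets denote $N^{-1}\sum_i$, and $dM_i=dA_i-\rho\,dt$.

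Errors are recorded in three ways. A quantity is $O(\epsilon^j)$ if each of its moment norms is at most a constant times $\epsilon^j$, uniformly in $N$, $i$ and $L$; we write $O_L$ if the constant may depend on $L$. It is $o(1)$ if its mean modulus vanishes as $N\to\infty$ at fixed $L$. The sign $\approx$ means that the mean modulus of the difference vanishes when $N\to\infty$ and then $L\to\infty$. By (ii) and Hölder's inequality, products of traces and unit-interval spike counts are $O(1)$, however they are correlated. Also $N^{-1/2}=O(\epsilon)$.

We first need two estimates which express that one output cannot follow many inputs. Let $z_i=x_i(0)-\rho=\int_{-\infty}^0e^s\,dM_i$. For uniformly bounded and Lipschitz $\psi$,

$$
\langle\psi(u)z\rangle=O(\epsilon). \tag{9}
$$

Indeed, replacing $\psi(u_i)$ by $\psi(u_i(s-))$ under the integral gives a martingale integral, which is $O(N^{-1/2})$ by Burkholder's inequality. On the $j$th unit interval in the past the replacement costs $je^{-j}O(\epsilon)$, and these errors are summable.

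Next let $h$ be a random function on $[0,L]$ whose supremum and total variation $\|h\|_v$ are $O_L(1)$. It may depend on the inputs in any way. Put $U_i=\int_0^Lh\,dM_i$, and let $c_i$ be uniformly bounded and $\mathcal F$-measurable. If $G$ is bounded and Lipschitz, or if $G(U)=U^2$, then

$$
\langle cU\rangle=O_L(\epsilon),\qquad \langle c\,G(U)\rangle=\langle c\rangle\,\bar G(h)+o(1). \tag{10}
$$

Here $\bar G(h)$ is the mean of $G(\int h\,dM')$ over an independent input $M'$, with $h$ held fixed.

The first relation follows by integration by parts, since $\sup_t|\langle c\int_0^t dM\rangle|=O_L(N^{-1/2})$. For the second, replace $h$ by a step function on bins $I$ of length $\eta$. By the Cauchy-Schwarz inequality, the average squared change in $U_i$ is at most

$$
\|h\|_v^2\,\max_I\big\langle(A(I)+\rho\eta)^2\big\rangle=\|h\|_v^2\,[O(\eta)+o(1)],
$$

and the same bound holds for the independent input. For a step function with fixed heights, Eq. (10) is the law of large numbers conditional on $\mathcal F$. Local Lipschitz continuity makes this uniform over bounded sets of the finitely many heights, so it holds for random heights too. The moment bounds give convergence in mean, and we then let $\eta\to0$.

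Now put $X_i=\int_0^Lx_i\,dS$, $Y_i=\int_0^Ly\,dA_i$ and $W_i=X_i-Y_i$. Throughout the block $u_i$ moves by at most a constant times $\epsilon(X_i+Y_i)$. In the absence of clipping,

$$
\Delta u_i=\epsilon W_i-\epsilon^2(pX_i+qY_i)+O_L(\epsilon^3). \tag{11}
$$

Since $dy=dS-y\,dt$, we have the exact decomposition

$$
W_i=\rho\,\Delta y+z_i\int_0^Le^{-t}dS+U_i,\qquad h(s)=\int_s^Le^{s-t}dS(t)-y(s). \tag{12}
$$

Thus $W_i-U_i=O(1)$. Moreover $h(s)=k(s)+e^{s-L}O(1)$, so (iii) and the ergodic theorem give

$$
\frac1L\int_0^Lh^2ds\approx\nu F,\qquad \frac1L\int_0^LdS\approx\frac1L\int_0^Ly\,ds\approx\nu. \tag{13}
$$

The two rules require different care at the ends of their ranges. For the additive rule we show that synapses do not stick to the boundaries. Let $\omega(R)=\limsup_NE\mu_N([0,R\epsilon])$ and $\omega_\infty=\sup_R\omega(R)$. Because $L/T\to0$, the same quantities describe the end of the block.

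Except on an event of probability $O_L(1)/R'$, and for large $N$, a synapse that ends in $[0,R\epsilon]$ started in $[0,(R+R')\epsilon]$ and has $W_i\le R+1$. The latter holds because clipping at zero only raises the efficacy. For large $L$ it then has $U_i\le L^{1/4}$, except with probability $O(L^{-1/4})$. Apply Eq. (10) with $c_i$ the indicator of the starting interval, and with $G$ lying between the indicators of $U\le L^{1/4}$ and $U\le2L^{1/4}$. By Eq. (13), the bound $\int|h|^3=O(L)$ and Lyapunov's central limit theorem, $\bar G(h)\approx1/2$.

Letting $N$, $R'$ and $L$ grow in turn gives $\omega(R)\le\omega_\infty/2$, so $\omega_\infty=0$. The upper boundary is treated in the same way. Hence the fraction of synapses clipped in a block is $o(1)$.

For the multiplicative rule, clipping requires $\lambda x_i>1$ or $\alpha\lambda y>1$. This is rarer than any power of $\epsilon$, so Eq. (11) holds as it stands. What must be shown here is tightness. Take $L=1$, $\phi=\sqrt{1+u^2}$ and $\psi=(1-\epsilon u)\phi'$, which is uniformly bounded and Lipschitz on the range of $u$. Eqs. (9)–(12) give

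$$
\Delta\big[\langle\phi\rangle-\epsilon\rho y\langle\psi\rangle\big]=-\epsilon^2(1+\alpha)\langle u\phi'Y\rangle+O(\epsilon^2).
$$

The bracket is $O(1/\epsilon)$. On averaging over $t_0$ its increments telescope, leaving $O(1/(\epsilon T))=O(\epsilon^2)$. Replacing $dA_i$ by its compensator in $Y_i$, we find that $E[\langle u\phi'\rangle\int_0^1y\,dt]$ is bounded. Now $u\phi'$ is nonnegative and grows like $|u|$, while $\int_0^1y\,dt$ converges in law to a strictly positive variable. Therefore $E\mu_N$ is tight.

We can now derive an evolution equation valid for every cell. Call a smooth $\phi$ a test function if $\phi'(0)=\phi'(1)=0$ (additive rule), or if $\phi'$ has compact support (multiplicative rule). Define

$$
H_\phi=\langle\phi(u)\rangle-\epsilon\rho\,y\,\langle\phi'(u)\rangle .
$$

The second term removes the fast motion common to all synapses.

We expand $\Delta\phi$ to second order and $\Delta\phi'$ to first order, using Eq. (11). A synapse clipped under the additive rule causes errors $O_L(\epsilon^2)$ and $O_L(\epsilon)$, respectively, the former because $\phi'$ vanishes at the boundary. Such synapses are a fraction $o(1)$. By Eqs. (9), (10) and (12), $\Delta\langle\phi'\rangle=\epsilon\rho\,\Delta y\,\langle\phi''\rangle+\epsilon\,o(1)$, and consequently

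$$
\Delta H_\phi=\epsilon\langle\phi'U\rangle-\epsilon^2\langle\phi'(pX+qY)\rangle+\tfrac12\epsilon^2\langle\phi''W^2\rangle+O(\epsilon^2)+\epsilon^2o(1). \tag{14}
$$

The same estimates show that $\Delta H_\phi=O_L(\epsilon^2)$.

By Eqs. (9), (10) and (13),

$$
L^{-1}\langle\phi'(pX+qY)\rangle\approx\rho\nu\langle V'\phi'\rangle,\qquad L^{-1}\langle\phi''U^2\rangle\approx\rho\nu F\langle\phi''\rangle .
$$

Since $W-U=O(1)$, the Cauchy-Schwarz inequality allows $U^2$ to be replaced by $W^2$. In the first term of Eq. (14), the part $\int y\,dM_i$ of $U_i$ has zero conditional mean by causality. We obtain

$$
\frac{E[\Delta H_\phi|\mathcal F]}{\rho\nu\epsilon^2L}\approx\langle\mathcal L\phi\rangle+\frac{\kappa}{\nu L}\,E\Big[\int_0^LZ_{\phi'}\,dS\,\Big|\,\mathcal F\Big], \tag{15}
$$

where

$$
\mathcal L=\frac F2\frac{d^2}{du^2}-V'\frac d{du},\qquad \kappa=\frac1{\sqrt{2\rho n}},\qquad Z_c(t)=\sqrt{\frac{2N}\rho}\,\Big\langle c\int_0^te^{s-t}dM(s)\Big\rangle .
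$$

The derivation is unchanged if all sums over $i$ are restricted to a fixed group of synapses. The cell's response to its inputs enters only through the last term.

To prove (A), pass to a subsequence along which $E\mu_N\to P$. Put $c_i=\phi'(u_i)$ and $\sigma_N^2=\langle c^2\rangle$. By the functional central limit theorem, along a further subsequence $(\sigma_N,Z_c,S)$ converges in law to $(\sigma,\sigma Z,S)$. Here $Z(t)=\sqrt2\int_0^te^{s-t}dB$, and $B$ is chosen independently if $\sigma=0$. The central limit theorem holds conditionally on the history at any time in the block. Later increments of $B$ are therefore independent of $\sigma$ and of the past of $(Z,S)$.

Move the origin to a uniform point of $[0,L]$ and let $L\to\infty$ along a subsequence. Conditional on $\sigma$, the limit is stationary and causal. The conditional laws of $S$ are stationary and average to the ergodic law $Q$, so they equal $Q$. Thus Eq. (6) applies for almost every $\sigma$, and the moment bounds justify both limits of $E\int Z_c\,dS$. The mean of the last term in Eq. (15) is then asymptotically at most $\kappa m\,E\sigma$, and $E\sigma^2=\int\phi'^2dP$.

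The mean of the left side of Eq. (15) vanishes by telescoping. Using both signs of $\phi$,

$$
\Big|\int\mathcal L\phi\,dP\Big|\le\kappa m\Big(\int\phi'^2\,dP\Big)^{1/2}. \tag{16}
$$

By the Riesz theorem there is a function $\theta$ with $\int\theta^2dP\le\kappa^2m^2$ and $\int(\mathcal L\phi+\theta\phi')\,dP=0$ for all test functions. An atom at a boundary is excluded by taking $\phi''$ uniformly bounded and equal to $1$ there, with $\phi'$ supported ever closer to that boundary. In the interior, $\frac F2P'=(\theta-V')P$ in the sense of distributions. The right side is a locally finite measure, so $P$ has a density, and the same equation makes this density locally absolutely continuous. Hence $J(P)=(2/F)^2\int\theta^2dP$, which proves (A).

We turn to (B), and suppose first that $\kappa m>0$. Let $P/P_0$ be smooth and positive, let $\theta=\frac F2(\log P/P_0)'$ be bounded with compact support, and let Eq. (8) be strict.

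Choose a causal pair that nearly attains $m$. It may be taken ergodic, since invariant events are determined by the remote past, and conditioning on them preserves both causality and the law $Q$. Delay its spikes by a small time $\delta$, which multiplies the spike-triggered average by $e^{-\delta}$. We call the result the reference pair, and its spike-triggered average $m'$. We can arrange that

$$
\gamma=\frac{\theta}{\kappa m'}\qquad\text{satisfies}\qquad\int\gamma^2dP<\Gamma<1
$$

for some $\Gamma$. Divide the original time axis into bins $(j\delta,(j+1)\delta]$. The innovations $\xi_j=Z((j+1)\delta)-e^{-\delta}Z(j\delta)$ are Gaussian with variance $v=1-e^{-2\delta}$. Owing to the delay, $\xi_j$ is independent of the earlier innovations together with all spikes up to the end of bin $j$.

The cell manufactures these innovations from its inputs. Before plasticity begins it draws $(\xi,S)$ from the reference law, using its own noise. In each later bin it takes three steps.

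1. At the start of the bin it schedules its spikes for that bin. They are drawn from their reference conditional law, given the earlier spikes and innovations.

2. At the same time it sets gains $g_i=\gamma(u_i)$ for $i\le i_*$ and $g_i=0$ otherwise, using the current efficacies. Here $i_*$ is the largest index that keeps $\langle g^2\rangle\le\Gamma$.

3. At the end of the bin it forms
$$
\zeta_j(g)=\sqrt{2N/\rho}\,\Big\langle g\int_{j\delta}^{(j+1)\delta}e^{s-(j+1)\delta}dM(s)\Big\rangle
$$
and adds independent Gaussian noise of variance $v(1-\langle g^2\rangle)$. It applies the increasing map that turns the law of this sum, given the history at the start of the bin, into the centered Gaussian of variance $v$. The result is $\xi_j$.

Each $\xi_j$ is exactly Gaussian and independent of the history at the start of its bin. By induction $(\xi,S)$ has the reference law. In particular the output has law $Q$, and (i)–(iii) hold.

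We now evaluate the last term of Eq. (15) for this cell. For bounded $c$, the pair $\zeta_j(c),\zeta_j(g)$ is conditionally asymptotically Gaussian, with covariance $v\langle cg\rangle$. The added noise has variance at least $v(1-\Gamma)$. Bayes' formula therefore passes to the limit, and the increasing map tends to the identity. This gives

$$
E[\zeta_j(c)\mid\text{history at }j\delta,\ \xi_j]=\langle cg\rangle\,\xi_j+o(1). \tag{17}
$$

Given this history and $\xi_j$, the variable $\zeta_j(c)$ is independent of the entire output. The reason is that the output is generated from the innovations and fresh noise alone, and each later innovation is independent of everything before it.

Split $\int_0^LZ_c\,dS$ according to the bin in which the input arrives. Inputs in the same bin as the output spike contribute zero conditional mean, because that spike was scheduled in advance. The incomplete first bin contributes $O(1)$. The remainder is $\sum_j\zeta_j(c)R_j$, where $R_j$ sums $e^{(j+1)\delta-t}$ over the output spikes $t$ of the block that follow bin $j$.

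In the reference pair, $\sum_j\xi_jR_j$ differs from $\int_0^LZ\,dS$ by end terms and a sum of martingale differences, together $O(\sqrt L)$. Ergodicity then gives $L^{-1}\sum_j\xi_jR_j\approx\nu m'$.

Consider a group of synapses that all have $i\le i_*$ throughout the block, with probability tending to one. For $c$ supported on this group, $\langle cg\rangle=\langle c\gamma(u)\rangle+o(1)$ in every bin. By Eq. (17), Eq. (15) for the group becomes

$$
\frac{E[\Delta H_\phi|\mathcal F]}{\rho\nu\epsilon^2L}\approx\langle\mathcal L_P\phi\rangle,\qquad \mathcal L_P=\mathcal L+\theta\frac d{du}. \tag{18}
$$

The diffusion generated by $\mathcal L_P$, reflected in the additive case, converges to $P$ from every starting point.

It follows that the empirical distribution $\mu$ of such a group converges to $P$, provided the group holds a fixed fraction of the synapses. To see this, use

$$
\Delta(H_\phi H_\psi)=H_\phi\Delta H_\psi+H_\psi\Delta H_\phi+O_L(\epsilon^4).
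$$

By telescoping and Eq. (18), every limit $\Pi$ of $E\,\mu\otimes\mu$ annihilates $\mathcal L_P\phi\otimes\psi+\phi\otimes\mathcal L_P\psi$. For constant diffusion and Lipschitz drift, the smooth Neumann functions on an interval, and the smooth compactly supported functions on the line, are cores for the Feller generator [11]. Hence $\int e^{t\mathcal L_P}\phi\otimes e^{t\mathcal L_P}\psi\,d\Pi$ is constant in $t$. Letting $t\to\infty$ gives $\Pi=P\otimes P$, so $\mu\to P$ in probability.

Now divide the synapses into $K$ consecutive groups of nearly equal size, with $K$ so large that $\int\gamma^2dP+K^{-1}\max\gamma^2<\Gamma$. The first group always lies below $i_*$, so its distribution converges to $P$. If the first $l$ groups converge, their contribution to $\langle g^2\rangle$ is at most $\int\gamma^2dP+o(1)$ throughout the block. This leaves room for group $l+1$, which therefore converges too. By induction $\mu_N\to P$.

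Finally, let $P$ be any distribution satisfying Eq. (8). Write $P=\psi^2P_0$, so that $J=4\int\psi'^2dP_0$. Approximate $\psi$ in the Sobolev space $H^1(P_0)$ by normalized smooth functions, compactly supported in the multiplicative case. Then mix in a small amount of $P_0$. By convexity of $J$, this yields distributions of the kind just treated that converge to $P$, and a diagonal choice of cells attains $P$ itself.

If $\kappa m=0$, Eq. (8) forces $P=P_0$. An output independent of the inputs then gives Eq. (18) with $\theta=0$, and the same argument applies. This completes the proof of (B).

To use Eq. (8) we need the size of $m$. For a causal pair with spike-triggered average $m_1$, let $f=S([-\delta,0))/(\nu\delta)$, so that $Ef=1$. Causality gives $E[fZ(0)]=m_1(1-e^{-\delta})/\delta$. The entropy inequality gives $sE[fZ(0)]\le E[f\log f]+s^2/2$ for every $s$, and Jensen's inequality gives $E[f\log f]\le\log Ef^2$. Optimizing over $s$, for every $\delta>0$,

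$$
m\le\frac{\delta}{1-e^{-\delta}}\sqrt{2\log Ef^2}. \tag{19}
$$

This is a form of the familiar limit on the information in a single spike [12]. For Poisson firing $Ef^2=1+1/(\nu\delta)$, and for any train with refractory period $\delta$, $Ef^2=1/(\nu\delta)$. A periodic train has $m=0$, since its phase is fixed by the remote past. A clocklike cell therefore cannot sort its synapses at all.

For slow Poisson firing, Eq. (19) is sharp:

$$
m^2\sim2\log(1/\nu),\qquad\nu\to0. \tag{20}
$$

For the lower bound, let $b=1-e^{-\nu\delta}$. Declare bin $j$ active if $Z(j\delta)$ lies in the upper fraction $b$ of its conditional law, given the earlier declarations. Fill each active bin with a Poisson train conditioned to be nonempty. The declarations are independent, so the output is exactly Poisson. Averaging over the time origin, as in the proof of (A), produces a causal pair.

Fix $R$ and a lag of $l$ bins, and condition on the declarations before bin $j-l$. Let $\Phi$ be the normal distribution function. Except with probability $2\Phi(-R)$, at least half of the conditional mass of $Z((j-l)\delta)$ lies above $-R$. The conditional mass of $Z(j\delta)$ above $z$ is then at least

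$$
\tfrac12\Phi\big(-(z+R)/s\big),\qquad s^2=1-e^{-2l\delta}.
$$

Choose $z$ to make this equal $(l+1)b$, so that $z\sim s\sqrt{2\log(1/\nu)}$. Learning that the $l$ intervening bins were inactive removes mass at most $lb$. The threshold is therefore at least $z$, except with probability $2\Phi(-R)+lb$.

In the exceptional cases the mean above threshold is still at least the conditional mean, whose expected modulus is at most $1$. Thus $m\ge e^{-\delta}[(1-2\Phi(-R)-lb)z-1]$. Taking $\nu\to0$, then $R,l\to\infty$, and then $\delta\to0$ proves Eq. (20).

We now describe the consequences, beginning with the additive rule. Here $P_0\propto e^{-\beta w}$ with $\beta=2a/F$. If $N\lambda^2\to\infty$, this is the only equilibrium, and no cell obeying (i)–(iii) can maintain two peaks.

For finite $n$ and $a>0$, let $s(w)^2$ be the fraction of synapses above $w$. The Cauchy-Schwarz inequality gives

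$$
P(1)-P(w)+\beta s^2=\int_w^1(P'+\beta P)\,dw'\le s\sqrt J .
$$

Since $P(w)=-2ss'$, we have $2s'\le\sqrt J-\beta s$ wherever $s>0$. Integrating from $s(0)=1$ and using Eq. (8),

$$
s(w)\le e^{-aw/F}+\sqrt{\frac{N_*}{N}},\qquad N_*=\frac{m^2}{2\,r_{in}\tau\,(\alpha-1)^2}, \tag{21}
$$

where $N_*/N$ stands for its limiting value. Apart from the diffusive tail, which disappears for large $a$, at most $N_*$ synapses can be strong.

The constant cannot be improved. Mix $P_0$ with a fraction $\pi$ of a smooth bump supported in $(w,1)$. By convexity $J\le\pi(\beta^2+C)$, where $C$ depends only on the bump, while the right side of Eq. (8) is $\beta^2N_*/N$. By (B), every fraction $\pi<\min(1,N_*/N)$ is therefore attained when $a$ is large at fixed $N_*/N$.

At fixed output statistics the ceiling falls as $1/r_{in}$, in line with the loss of strong synapses seen in [2]. It also limits the theory of [3]. For $F=1$ the equilibrium proposed there is $P\propto\exp(-2aw+\chi w^2/\lambda)$, where $\chi$ is the strength of the correlation. By Eq. (8), some cell realizes it if and only if

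$$
2N\rho\,\chi^2\langle w^2\rangle\le m^2. \tag{22}
$$

Their rate-invariant state has $\chi=2(\alpha-1)$, and so requires $N\langle w^2\rangle\le N_*/4$.

As an indication of scale, take their values $r_{in}=10$ Hz, $r_{out}=22$ Hz, $\tau=10$ msec and $\alpha=1.05$. For Poisson output, or for a refractory period of 3.5 msec, Eq. (19) with $\delta=0.35$ gives $m^2<7.5$. Then $N_*<15{,}000$, which is comparable to the number of synapses on a cortical cell.

For the multiplicative rule, $P_0$ is Gaussian, with variance $\lambda F\alpha^2/[2(1+\alpha)^3]$ in terms of $w$. If $N\lambda\to\infty$, every cell obeying (i)–(iii) has this equilibrium. This establishes the invariance to the input rate found in [3], for the whole shape of the peak and without their postulates. The output enters only through $F$. The width is thus independent of the output rate for Poisson firing, but not in general: for a train of period $d$, Eq. (5) gives $F=(\sinh d-d)/(\cosh d-1)$.

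For finite $n$, we use the inequalities of Gross and Talagrand [13]. Together they bound the quadratic Wasserstein distance $\mathcal W$ from a Gaussian of variance $\sigma_0^2$ by $\sigma_0^2\sqrt J$. Converted to units of $w$, Eq. (8) then reads, to leading order,

$$
\mathcal W(P,P_0)\le\frac{\alpha}{(1+\alpha)^2}\,\frac{m}{\sqrt{2Nr_{in}\tau}}. \tag{23}
$$

By (B), a rigid shift of the peak attains this bound.

In summary, in the limit (4) the plasticity rule and the irregularity of the output fix the center of the set of possible equilibria, and the selectivity of the output limits how far a cell can move from it. When $m>0$ and $n$ is small, the set is large. It then contains interior peaks for the additive rule and, on the scale $\sqrt\lambda$, double peaks for the multiplicative rule. As the total input rate $Nr_{in}$ grows, the set shrinks to a point.

The limitation (A) applies to any biophysical model that satisfies (i)–(iii). The cells constructed in (B) are idealized, since their gains are nonlinear and possibly negative functions of the efficacies. Our results are asymptotic and do not cover correlated inputs. How closely real neurons approach the bound (8), and how synchrony among the inputs relaxes it, are open questions.

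---

[1] H. Markram, J. Lübke, M. Frotscher and B. Sakmann, Science **275**, 213 (1997); G.-q. Bi and M.-m. Poo, J. Neurosci. **18**, 10464 (1998).

[2] S. Song, K. D. Miller and L. F. Abbott, Nature Neurosci. **3**, 919 (2000).

[3] J. Rubin, D. D. Lee and H. Sompolinsky, Phys. Rev. Lett. **86**, 364 (2001).

[4] R. Kempter, W. Gerstner and J. L. van Hemmen, Phys. Rev. E **59**, 4498 (1999); M. C. W. van Rossum, G.-q. Bi and G. G. Turrigiano, J. Neurosci. **20**, 8812 (2000); R. Gütig, R. Aharonov, S. Rotter and H. Sompolinsky, J. Neurosci. **23**, 3697 (2003).

[5] P. Robert and G. Vignoud, arXiv:2106.04845 and arXiv:2111.07919.

[6] J. Stubenrauch, N. Auer, R. Kempter and B. Lindner, PRX Life **4**, 023006 (2026).

[7] D. Chu and H. L. Nguyen, arXiv:2012.07664.

[8] F. J. Cao, L. Dinis and J. M. R. Parrondo, Phys. Rev. Lett. **93**, 040603 (2004).

[9] C. Fiedler, J. Jackson, D. Lacker and J. Niles-Weed, arXiv:2605.14149.

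[10] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975).

[11] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, New York, 1986), Ch. 8, Secs. 1 and 2.

[12] N. Brenner, S. P. Strong, R. Koberle, W. Bialek and R. R. de Ruyter van Steveninck, Neural Comput. **12**, 1531 (2000).

[13] L. Gross, Amer. J. Math. **97**, 1061 (1975); M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
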